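# Convergence rate and acceleration at almost all steps of block Gauss and Gauss–Radau quadrature in random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block Gauss and Gauss–Radau approximations of $B^T(A+sI)^{-1}B$, where $A$ is a finite-difference diffusion operator with bounded i.i.d. coefficients in dimension $d\ge2$ and $B$ consists of point sources. We assume that the conductances, or the reciprocal capacities, have a density bounded above and below on an interval, and that the sources are joined to infinity by suitably separated paths. Averaging the two rules is usually justified by a continuous spectrum, which such operators need not have.

We prove that, almost surely and in exact arithmetic, the block Lanczos coefficients nevertheless converge in Cesàro mean to those of a homogeneous chain. This holds on the infinite grid, and on finite boxes as long as the number of steps is a vanishing fraction of the number of unknowns. For fixed $s$ with $-s$ outside the spectral interval, the Gauss error decays at exactly the Chebyshev rate in every direction. At all but a vanishing fraction of the steps we also determine the ratio of the two errors. For $s>0$ this gives the exact gain from averaging, and a weighted average whose error at those steps is negligible compared with the Gauss error.

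## 1 Introduction

### 1.1 Problem statement

Let $A$ be symmetric positive definite with spectrum in $[0,b]$, and let $B$ have $p$ orthonormal columns. From $m$ block Lanczos steps one obtains a Gauss approximation $\mathcal F_m$ and a Gauss–Radau approximation $\tilde{\mathcal F}_{m+1}$ of the transfer function
$$\mathcal F(s)=B^T(A+sI)^{-1}B .$$
Zimmerling, Druskin and Simoncini [20] proved that these enclose $\mathcal F(s)$ for $s>0$. For large diffusion problems they observed linear convergence, and found that the mean of the two rules gains about one digit.

Their explanation rests on two assertions. For $s\notin[-b,0]$ define $\rho=\rho(s)$ by
$$\rho+\rho^{-1}=2+4s/b,\qquad |\rho|<1. \tag{1}$$
For a continuous spectrum filling $[0,b]$, the assertions are
$$\|\mathcal F-\mathcal F_m\|=|\rho|^{2m+o(m)},\qquad \tilde{\mathcal F}_{m+1}-\mathcal F\approx\rho\,(\mathcal F-\mathcal F_m). \tag{2}$$
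In [20] they are discussed for $p=1$ by potential theory. The second does not follow from $m$-th root asymptotics alone, since it needs control of the Lanczos coefficients near step $m$. The absorbing terminations of [8, 19] are also motivated by a continuous spectrum. The square-root terminator of the recursion method [10] assumes directly that the coefficients settle down.

The coefficients do converge if the spectral measure has a nonsingular absolutely continuous density almost everywhere on $[0,b]$. This is the Denisov–Rakhmanov theorem [6] and its block version [5]. For a medium that is heterogeneous everywhere, this hypothesis can fail completely, because disorder can make the whole spectrum pure point [1]. The absolutely continuous spectrum recently announced for weakly disordered Anderson models with $d\ge3$ [14] is obtained on some interval, which is less than the hypothesis requires.

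In this paper we prove (2) for random media without any assumption on the spectral type. The assumptions on the medium and on the sources are listed in section 2. For $d\ge2$ and every block size, almost surely:

- the first relation in (2) holds for every singular value of the error;
- the second relation holds at all but a vanishing fraction of the steps, in the Loewner order for $s>0$ and in the sense of generalized eigenvalues for complex $s$.

Both statements hold on the infinite grid, and on boxes with $n$ unknowns whenever $m=o(n)$. The latter range extends far beyond the step $m\sim n^{1/d}$ at which the Lanczos vectors reach the boundary.

The main estimate is a lower bound on the Gram determinant of the block Krylov matrix. On the infinite grid it says that the spectral measure is regular in the sense of Stahl and Totik [17]. To our knowledge this is new for these operators even when $p=1$. The potential theory of Lanczos convergence [2, 13] starts from an eigenvalue distribution, and its sharpness depends on the eigenvector components of the starting vector. Concentration results such as [9] use a uniformly random starting vector. Here $B$ is fixed and localized, and its eigenvector components are the unknown quantity.

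We avoid estimating them. Changing $o(m)$ coefficients of the medium is unlikely to increase the determinant by more than a factor $e^{o(m^2)}$. In dimension $d\ge2$, that many changes suffice to give each source its own array of weakly attached cells. The eigenvalues of these cells sample $[0,b]$ densely enough to control every polynomial of degree $m$.

Three ingredients are adapted from earlier work. Small-value estimates in the disorder variables are familiar from localization theory; see, e.g., [4]. Lemma 2(ii) is a lower bound on the density of states in the manner of Wegner [18] and Hislop and Müller [12]. Section 4 is a finite version of Simon's theorem that regularity on an interval implies Cesàro convergence [16], written in variables akin to matrix canonical moments [7].

Section 2 introduces the media and the quadratures. The determinant is estimated in section 3 and the Lanczos coefficients in section 4. Section 5 contains the main theorem and the averaging formulas, and section 6 gives examples. Appendix A treats the operator used in the two-dimensional experiments of [20].

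### 1.2 Notation

For symmetric matrices, $G_1\le G_2$ means that $G_2-G_1$ is positive semidefinite. The $k$-th block column of an identity matrix is $E_k$. The unit vector at a site $x\in\mathbb Z^d$ is $\delta_x$, and $\nabla_e=\delta_x-\delta_y$ for a nearest-neighbor edge $e=\{x,y\}$. We write $|X|$ for cardinality or Lebesgue measure. For a polynomial $\pi$ we put
$$\|\pi\|=\max_{[0,4]}|\pi|,\qquad \pi[\lambda,z]=\frac{\pi(\lambda)-\pi(z)}{\lambda-z}.$$

## 2 Block Gauss and Gauss–Radau quadratures for a random medium

Let $d\ge2$ and consider on $\mathbb Z^d$ the operator
$$\mathcal A=\sigma^{-1/2}\Big(\sum_e a_e\nabla_e\nabla_e^T+q\Big)\sigma^{-1/2},$$
with conductances $a_e$, capacities $\sigma_x$ and absorption $q_x$. All coefficients are independent, and each of the three families is identically distributed. We call a random variable *spread on* $[u_-,u_+]$, where $0<u_-<u_+$, if it takes values in this interval and has there a density $f$ with $0<f_-\le f\le f_+$.

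Let $B=[\delta_{z_1},\dots,\delta_{z_p}]$. We assume one of the following.

**Model I.** The $a_e$ are spread on $[a_-,a_+]$. The $\sigma_x$ lie in $[\sigma_-,\sigma_+]$, and $\sigma_->0$ belongs to the support of their law. The law of $q_x$ has support $[0,q_+]$. There are $p$ vertex-disjoint infinite paths starting at $z_1,\dots,z_p$.

**Model II.** We have $a\equiv a_-=a_+=1$ and $q\equiv q_+=0$, and $1/\sigma_x$ is spread on $[1/\sigma_+,1/\sigma_-]$. The projections of the $z_i$ along some coordinate axis have pairwise $\ell^1$-distance at least $2$.

In Model I the interval $[a_-,a_+]$ may be arbitrarily short, and $\sigma\equiv1$, $q\equiv0$ are allowed. Model II is the operator $-\sigma^{-1/2}\Delta\sigma^{-1/2}$ of [20] with a random $\sigma$.

Put $b=(4da_++q_+)/\sigma_-$. Then
$$0<u^T\mathcal Au<b\|u\|^2\quad\text{for all finitely supported }u\ne0. \tag{3}$$
The non-strict inequalities persist if any conductances are replaced by values in $[0,a_+]$. In all proofs we multiply $\sigma$ by a constant so that $b=4$.

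The matrix $A$ is the principal submatrix of $\mathcal A$ on a deterministic set $\Lambda\subset\mathbb Z^d$, finite or infinite, that contains the sources. Without breakdown, the block Lanczos algorithm [11] produces $\mathbf Q_k=[Q_1,\dots,Q_k]$ with orthonormal columns, $Q_1=B$, and
$$A\mathbf Q_k=\mathbf Q_kT_k+Q_{k+1}\boldsymbol\beta_{k+1}E_k^T. \tag{4}$$
The symmetric block tridiagonal matrix $T_k$ has diagonal blocks $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_k$ and invertible subdiagonal blocks $\boldsymbol\beta_2,\dots,\boldsymbol\beta_k$. Its block Cholesky pivots $\boldsymbol\xi_j$ are given by
$$\tilde{\boldsymbol\alpha}_1=0,\qquad \boldsymbol\xi_j=\boldsymbol\alpha_j-\tilde{\boldsymbol\alpha}_j,\qquad \tilde{\boldsymbol\alpha}_{j+1}=\boldsymbol\beta_{j+1}\boldsymbol\xi_j^{-1}\boldsymbol\beta_{j+1}^T. \tag{5}$$
Replacing the last block $\boldsymbol\alpha_k$ by $\tilde{\boldsymbol\alpha}_k$ gives a matrix $\tilde T_k$ with $0\le\tilde T_k\le T_k$ and a null space of dimension $p$. The two rules of [20] are
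$$\mathcal F_k(s)=E_1^T(T_k+sI)^{-1}E_1,\qquad \tilde{\mathcal F}_k(s)=E_1^T(\tilde T_k+sI)^{-1}E_1.$$

Finally, let
$$K_N=[B,AB,\dots,A^{N-1}B],\qquad D_N=\det(K_N^TK_N).$$
The first $N$ steps run without breakdown exactly when $D_N>0$. In that case $\mathbf Q_N^TK_N$ is block triangular with diagonal blocks $\boldsymbol\beta_k\cdots\boldsymbol\beta_2$, so
$$\log D_N=\sum_{k=2}^N\mathcal L_k,\qquad \mathcal L_k=\sum_{j=2}^k\log\det(\boldsymbol\beta_j^T\boldsymbol\beta_j). \tag{6}$$

## 3 A lower bound for the Krylov determinant

In this section $b=4$. The lemmas and proofs are written for Model I, and Appendix A gives the changes for Model II.

### 3.1 Changing a few coefficients

**Lemma 1.** *Let $S$ be a finite set of edges. Let $D_N'$ be the determinant obtained when each $a_e$, $e\in S$, is replaced by a prescribed number $a_e'\in[0,a_+]$. With $C_1=1+4a_+f_+$,*
$$\mathbb P\big(D_N<e^{-2Nv}D_N'\big)\le C_1^{|S|}e^{-v/2}\qquad\text{for all }v>0 .$$

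*Proof.* The determinant is a polynomial in finitely many conductances, and we may take $\Lambda$ finite. We claim that its degree in each one is at most $2N-2$.

Fix the others in $[0,a_+]$ and let $a_e\to\infty$. This is a rank-one perturbation, so all eigenvalues of $A$ but one stay in $[0,4]$, and the remaining one is $O(a_e)$. In an orthonormal eigenbasis, one row of $K_N$ is $O(a_e^{N-1})$ and the other rows are bounded. The Cauchy–Binet formula gives $D_N=O(a_e^{2N-2})$, which proves the claim.

The Remez inequality [3] states that a real polynomial $P$ of degree at most $2N$ satisfies
$$\max_{[0,a_+]}|P|\le(4a_+/|Z|)^{2N}\sup_Z|P|$$
for every measurable $Z\subset[0,a_+]$. If $P(a'_e)\ne0$, the variable $X=\frac1{2N}\log|P(a_e')/P(a_e)|$ therefore satisfies $\mathbb P(X>v)\le4a_+f_+e^{-v}$. Hence $\mathbb E\,e^{X/2}\le C_1$.

Condition on all coefficients outside $S$. We may assume $D_N'>0$. Restore the random values on $S$ one edge at a time, applying the last estimate conditionally at each step. This gives $\mathbb E\,(D_N'/D_N)^{1/(4N)}\le C_1^{|S|}$, and Markov's inequality finishes the proof. $\square$

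### 3.2 The eigenvalues of a cell

A *cell* is a translate $\Omega$ of $\{1,\dots,r\}^d$, and its *corner* is the image of $(1,\dots,1)$. On $\Omega$ define
$$H_\Omega=\sigma^{-1/2}\Big(\sum_{e\subset\Omega}a_e\nabla_e\nabla_e^T+q\Big)\sigma^{-1/2}.$$

**Lemma 2.**

*(i) Almost surely, $H_\Omega$ has simple eigenvalues and no eigenvector vanishes at the corner.*

*(ii) For every compact interval $W\subset(0,4)$ there are $\kappa>0$ and $r_0$ with the following property. For all $r\ge r_0$ and all Borel sets $Z\subset W$, the expected number of eigenvalues of $H_\Omega$ in $Z$ is at least $\kappa r^d|Z|$.*

*Proof.* (i) The claim says that the square Krylov matrix of the corner is nonsingular. For fixed $\sigma$ and $q$, its determinant is a polynomial in the conductances. This polynomial is nonzero when $a_e=1$ along a Hamiltonian path starting at the corner and $a_e=0$ elsewhere. It is therefore nonzero almost surely.

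(ii) By compactness it suffices to treat a neighborhood $W_0$ of a given $\lambda_0\in(0,4)$. Choose $q_0\in[0,q_+]$ such that $\theta_0=\lambda_0\sigma_--q_0$ lies in $(0,4da_+)$. Choose a closed interval of positive length
$$\Theta\subset(\theta_0/a_+,\theta_0/a_-)\cap(0,4d).$$
The graph Laplacian of a cube of side $r_1$ has the eigenvalues $\sum_{j=1}^d4\sin^2(\pi k_j/2r_1)$, $0\le k_j<r_1$. Asymptotically a positive fraction of them lie in $\Theta$. Fix $r_1$ such that more than $8dr_1^{d-1}$ do.

Let $\Omega'\subset\Omega$ be a cube of side $r_1$. With constant coefficients $(a,\sigma_-,q_0)$, a Laplacian eigenvalue $\theta$ gives the eigenvalue $(a\theta+q_0)/\sigma_-$ of $H_{\Omega'}$. For $\theta\in\Theta$, this is below $\lambda_0$ when $a=a_-$ and above $\lambda_0$ when $a=a_+$. By Weyl's inequality, the eigenvalues with these indices cross a whole neighborhood $W_0$ of $\lambda_0$, even if all coefficients are perturbed by a sufficiently small $\epsilon>0$.

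Let $g$ be the number of edges of $\Omega'$. Put $\Delta=a_+-a_--\epsilon>0$ and $U=[a_-,a_-+\epsilon]^g$. Let $\mathcal E$ be the event that $\sigma$ and $q$ are within $\epsilon$ of $\sigma_-$ and $q_0$ on $\Omega'$. It has positive probability.

Write $n(\lambda;\mathbf a)$ for the number of eigenvalues of $H_\Omega$ up to $\lambda$ when the conductances of $\Omega'$ equal $\mathbf a$. Detaching $\Omega'$ from the rest of $\Omega$ is a perturbation of rank at most $4dr_1^{d-1}$. Hence on $\mathcal E$, whatever the other coefficients are,
$$n(\lambda;\mathbf a)-n(\lambda;\mathbf a+\Delta\mathbf 1)\ge1\qquad(\lambda\in W_0,\ \mathbf a\in U). \tag{7}$$

Let $\varphi\ge0$ be smooth and supported in $W_0$. Let $\Phi'=\varphi$ and $\Psi=\operatorname{tr}\Phi(H_\Omega)$. Each derivative $\partial_{a_e}\Psi=\operatorname{tr}(\varphi(H_\Omega)\,\partial_{a_e}H_\Omega)$ is nonnegative. In the expectation over $\mathbf a$ we may thus restrict the integral to $U+t\mathbf 1$, and then average over $t\in[0,\Delta]$. On $\mathcal E$ this gives, by (7),
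$$\mathbb E_{\mathbf a}\sum_{e\subset\Omega'}\partial_{a_e}\Psi\ \ge\ \frac{f_-^g}{\Delta}\int_U\big[\Psi(\mathbf a+\Delta\mathbf 1)-\Psi(\mathbf a)\big]\,d\mathbf a\ \ge\ \frac{(f_-\epsilon)^g}{\Delta}\int\varphi .$$
Moreover $\sum_e\partial_{a_e}H_\Omega\le(4d/\sigma_-)I$, so that
$$\operatorname{tr}\varphi(H_\Omega)\ge\frac{\sigma_-}{4d}\sum_e\partial_{a_e}\Psi .$$
For $r\ge r_1$ the cell contains at least $(r/2r_1)^d$ disjoint cubes $\Omega'$. Summing over them yields $\mathbb E\operatorname{tr}\varphi(H_\Omega)\ge\kappa r^d\int\varphi$, with $\kappa>0$ independent of $r$. $\square$

The eigenvalues of many cells will serve as sampling points. Given $0<\eta<1$, put $\nu=\lceil\eta N\rceil$. Fix $w>0$ such that $1/w$ is an integer and $(2w)^\eta\le1/8$. The *windows* are the intervals $[lw,(l+1)w)$ with $1\le l\le4/w-2$. Each is divided into $4\nu$ equal half-open *bins*.

**Lemma 3.** *If a finite set $X$ meets at least $2\nu$ bins of every window, then every real polynomial $\pi$ of degree less than $N$ satisfies*
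$$\max_X|\pi|\ge\tfrac12e^{-4\nu}\|\pi\|.$$

*Proof.* Let $\|\pi\|=|\pi(\lambda_*)|=1$. Some window lies within distance $2w$ of $\lambda_*$. Taking every second occupied bin in it, we find $\lambda_1,\dots,\lambda_\nu\in X$ with $|\lambda_i-\lambda_j|\ge|i-j|w/(4\nu)$. The Lebesgue function of these nodes at $\lambda_*$ is at most
$$\sum_{j=1}^\nu\frac{(8\nu)^{\nu-1}}{(j-1)!\,(\nu-j)!}=\frac{(16\nu)^{\nu-1}}{(\nu-1)!}\le(16e)^\nu\le e^{4\nu}.$$
By Bernstein's growth inequality, $|\pi(z)|\le4^N$ for complex $z$ within distance $1$ of $[0,4]$. Cauchy's estimate then bounds the interpolation remainder at $\lambda_*$ by $4^N(2w)^\nu\le1/2$. $\square$

### 3.3 The determinant estimate

**Theorem 1.** *Assume Model I or II, with $b=4$. For every $\eta>0$ there are $C_0,c_0>0$ such that*
$$\mathbb P\big(D_N<e^{-\eta N^2}\big)\le e^{-c_0N}$$
*whenever $N\ge C_0$ and $\Lambda$ contains all sites with $|x|_\infty\le C_0N^{1/d}$.*

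*Proof.* Let $\eta<1$. It suffices to prove the bound with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$.

Take $w$ and $\nu$ as in Lemma 3, and take $\kappa,r_0$ from Lemma 2 for $W=[w,4-w]$. Put
$$M=\frac{24}{\kappa w},\qquad c_1=\frac{a_-}{\sigma_+}\le1,$$
and choose $\zeta>0$ with
$$2dp\,\zeta\le\eta,\qquad \zeta\log\frac{800}{c_1w}\le\eta. \tag{8}$$
None of these constants depends on the cell size $r$. We choose $r$ next, and then let $N$ be large.

*Step 1: frames and cells.* Let $\mu$ be the smallest integer with $(\mu r)^d\ge MN$, and put $\ell=(r+1)\mu$. We join each source to its own translate of $[0,\ell]^d$.

Fix $R$ with all $|z_i|_\infty<R$. Follow the given disjoint paths until they first reach $|x|_\infty=R$, and continue each along an outward coordinate ray. These rays are disjoint. Number the sources so that, among rays with the same direction, the transversal coordinates decrease lexicographically.

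Stop ray $i$ at $|x|_\infty=R+2i(\ell+1)$. At its endpoint attach a box that extends outward and in the positive transversal directions. Later rays with the same direction miss this box because of the ordering, and earlier rays and boxes end before it. Those with other directions miss it because its transversal coordinates are at most $R+\ell$ in modulus. The whole construction lies within distance $O(N^{1/d})$ of the origin.

In each box, the *walls* are the sites with a local coordinate divisible by $r+1$. The remaining sites form $\mu^d$ cells. The *frame* $\Gamma_i$ consists of path $i$ and the walls of box $i$. Since $d\ge2$, the frame is connected, and its size satisfies
$$J_i:=|\Gamma_i|\le d(\mu+1)(\ell+1)^{d-1}+O(\ell)=\Big(\frac{dM(r+1)^{d-1}}{r^d}+o(1)\Big)N.$$
Fix $r\ge r_0$ so large that $J_i\le\zeta N$ for large $N$.

Let $S$ be the set of edges that leave some frame. By (8), $|S|\le\eta N$. For each cell choose one edge, its *link*, from its corner to the frame. Define $A_t$ by giving conductance $t$ to the links and conductance $0$ to all other edges of $S$.

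Then $A_t=A_0+tV$, and $A_0$ is a direct sum of matrices $H_i$ on the frames, the cell matrices $H_\Omega$, and an operator on the remaining sites. We condition on the coefficients inside the frames. The $H_\Omega$ are then still independent and identically distributed.

*Step 2: transmission through a frame.* Let $\Omega$ be a cell of box $i$, with link $\{x,y\}$ and $x\in\Gamma_i$. Put
$$P_\Omega(\lambda)=\big[\operatorname{adj}(\lambda I-H_i)\big]_{x,z_i}=\det(\lambda I-H_i)\sum_{l\ge0}\frac{(H_i^l)_{x,z_i}}{\lambda^{l+1}},$$
where the series converges for large $\lambda$.

If $l$ is the distance from $x$ to $z_i$ within $\Gamma_i$, then $P_\Omega$ has degree $J_i-1-l$ and leading coefficient $(H_i^l)_{x,z_i}$. This coefficient is a sum over shortest paths of terms with the same sign, so its modulus is at least $c_1^l$.

By Pólya's inequality, a monic polynomial of degree $j$ has modulus less than $\epsilon^j$ on a real set of measure at most $4\epsilon$ [15, Chapter 5]. With $\epsilon=w/200$ and (8), it follows that
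$$Z_\Omega=\{\lambda\in\mathbb R:\ |P_\Omega(\lambda)|<4^{J_i}e^{-\eta N}\}\quad\text{satisfies}\quad|Z_\Omega|\le w/50. \tag{9}$$

*Step 3: the sampling sets.* Call a cell *good* if its eigenvalues are at least $\gamma$ apart and every unit eigenvector has modulus at least $\gamma$ at the corner. By Lemma 2(i), we can fix $\gamma>0$ such that a cell fails to be good with probability at most $\kappa w/50$.

Let $X_i$ consist of the eigenvalues $\lambda\notin Z_\Omega$ of the good cells $\Omega$ of box $i$. We show that $X_i$ satisfies the hypothesis of Lemma 3 with high probability.

Fix a window. For large $N$ its bins are shorter than $\gamma$, so a cell contributes at most one point of $X_i$ to a bin $\mathcal I$. By Lemma 2(ii), it does so with probability at least $\kappa r^d(|\mathcal I|-\epsilon_{\Omega,\mathcal I})$, where
$$\epsilon_{\Omega,\mathcal I}=|\mathcal I\cap Z_\Omega|+\frac{1}{\kappa r^d}\,\mathbb E\big[\#\{\text{eigenvalues of }H_\Omega\text{ in }\mathcal I\};\ \Omega\text{ not good}\big].$$
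For each cell, $\sum_{\mathcal I}\epsilon_{\Omega,\mathcal I}\le w/25$. The average of $\epsilon_{\Omega,\mathcal I}$ over the cells therefore exceeds $|\mathcal I|/2$ for at most a fraction $2/25$ of the bins.

For every other bin, the probabilities sum over the cells to at least $\kappa MNw/(8\nu)\ge3$. Such a bin is empty with probability at most $e^{-3}$. The expected number of empty bins is thus at most $4\nu(2/25+e^{-3})\le\nu$.

Changing one cell changes the number of empty bins by at most $r^d$. By the bounded differences inequality, more than $2\nu$ bins are empty with probability at most
$$\exp\Big(-\frac{2\nu^2}{\mu^dr^{2d}}\Big)\le\exp\Big(-\frac{\eta^2N}{Mr^d}\Big).$$
The number of windows and sources does not depend on $N$. Hence, outside an event of exponentially small probability, Lemma 3 applies to every $X_i$. We assume this from now on.

*Step 4: the modified medium controls all polynomials.* Put $t_*=e^{-6\eta N}$. We claim that, for large $N$ and all real polynomials $\pi_1,\dots,\pi_p$ of degree less than $N$,
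$$\Big\|\sum_i\pi_i(A_{t_*})\delta_{z_i}\Big\|\ge t_*^2\max_i\|\pi_i\|. \tag{10}$$
In this step $C_2$ denotes constants independent of $N$ and of the polynomials.

Suppose that (10) fails, with $\max_i\|\pi_i\|=1$. The function
$$u(t)=\sum_i\pi_i(A_t)\delta_{z_i}$$
is a polynomial in $t$ of degree less than $N$, and $\|u(t)\|\le p$ on $[0,a_+]$. Markov's polynomial inequality [3] bounds $u'$ and $u''$ on this interval by $C_2N^4$.

Let $\lambda\in X_i$ belong to the good cell $\Omega$, with link $\{x,y\}$ and unit eigenvector $\psi$ extended by zero. Since $u(0)$ is supported on the frames, $\psi^Tu(0)=0$. Taylor's formula and $\|u(t_*)\|<t_*^2$ give
$$\|u(0)\|+|\psi^Tu'(0)|\le C_2N^4t_*. \tag{11}$$

From $\psi^TA_0=\lambda\psi^T$ we obtain $\psi^T\frac{d}{dt}\pi(A_t)|_{t=0}=\psi^TV\,\pi[\lambda,A_0]$. The only frame site in the support of $V\psi$ is $x$. Hence
$$\psi^Tu'(0)=-\frac{\psi(y)}{\sqrt{\sigma_x\sigma_y}}\,\big(\pi_i[\lambda,H_i]\big)_{x,z_i}. \tag{12}$$

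Now take the $(x,z_i)$ entry of the identity
$$\pi_i(\lambda)\operatorname{adj}(\lambda I-H_i)=\det(\lambda I-H_i)\,\pi_i[\lambda,H_i]+\operatorname{adj}(\lambda I-H_i)\,\pi_i(H_i).$$
The determinant and the adjugate are bounded by $4^{J_i}$. Also $\|\pi_i(H_i)\delta_{z_i}\|\le\|u(0)\|$, because the frames are disjoint. By (11), (12) and $|\psi(y)|\ge\gamma$,
$$|\pi_i(\lambda)|\,|P_\Omega(\lambda)|\le C_2\,4^{J_i}N^4t_* .$$
Since $\lambda\notin Z_\Omega$, we get $|\pi_i|\le C_2N^4e^{-5\eta N}$ on $X_i$, for every $i$. For large $N$ this contradicts Lemma 3, and (10) follows.

*Step 5: return to the random medium.* Let $\omega$ be the arcsine probability measure on $[0,4]$. Its monic orthogonal polynomials have squared norms $1,2,2,\dots$, so its monomial Gram determinants are at least $1$.

By (10), the Gram form of the Krylov matrix of $A_{t_*}$ dominates $(t_*^4/p)\sum_i\int\pi_i^2\,d\omega$. For large $N$ its determinant therefore satisfies
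$$D_N'\ge(t_*^4/p)^{pN}\ge e^{-25p\eta N^2}.$$
Apply Lemma 1 with $v=2(1+\log C_1)\eta N$. Outside a further event of probability at most $e^{-\eta N}$,
$$\log D_N\ge-\big(25p+4+4\log C_1\big)\eta N^2. \qquad\square$$

## 4 From the determinant to the Lanczos coefficients

Let $b=4$ and $D_N>0$. By (3), both $T_N$ and $4I-T_N$ are positive definite. Define $\boldsymbol\xi_j'$ and $\tilde{\boldsymbol\alpha}_j'$ by (5) with $4I-\boldsymbol\alpha_j$ in place of $\boldsymbol\alpha_j$. For $2\le j\le N$ we obtain four positive definite matrices with
$$\boldsymbol\xi_j+\boldsymbol\xi_j'+\tilde{\boldsymbol\alpha}_j+\tilde{\boldsymbol\alpha}_j'=4I. \tag{13}$$
Put $h(G)=\operatorname{tr}G-p-\log\det G$. For positive definite $G\le4I$, Taylor's formula gives $h(G)\ge\|G-I\|^2/32$. Define
$$h_j=h(\boldsymbol\xi_j)+h(\boldsymbol\xi_j')+h(\tilde{\boldsymbol\alpha}_j)+h(\tilde{\boldsymbol\alpha}_j').$$

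**Lemma 4.** *We have*
$$\sum_{j=2}^{N-1}(N-j)h_j\le6pN-2\log D_N, \tag{14}$$
*and, for $2\le k\le N$,*
$$\log\det(\boldsymbol\xi_1\boldsymbol\xi_1')-3p-\sum_{j=2}^kh_j\le2\mathcal L_k\le6p. \tag{15}$$
*Moreover, there are orthogonal matrices $U_{j+1}$ and an absolute constant $C$ such that, for $2\le j<N$,*
$$\|\boldsymbol\alpha_j-2I\|^2+\|\tilde{\boldsymbol\alpha}_j-I\|^2+\|\boldsymbol\beta_{j+1}-U_{j+1}\|^2\le C(h_j+h_{j+1}). \tag{16}$$

*Proof.* By (13), $h_j=-\log\det(\boldsymbol\xi_j\boldsymbol\xi_j'\tilde{\boldsymbol\alpha}_j\tilde{\boldsymbol\alpha}_j')$. By (5),
$$\det(\boldsymbol\beta_j^T\boldsymbol\beta_j)=\det(\boldsymbol\xi_{j-1}\tilde{\boldsymbol\alpha}_j)=\det(\boldsymbol\xi'_{j-1}\tilde{\boldsymbol\alpha}'_j).$$
Therefore
$$2\mathcal L_k=\log\det(\boldsymbol\xi_1\boldsymbol\xi_1'\tilde{\boldsymbol\alpha}_k\tilde{\boldsymbol\alpha}_k')-\sum_{j=2}^{k-1}h_j=\log\frac{\det(\boldsymbol\xi_1\boldsymbol\xi_1')}{\det(\boldsymbol\xi_k\boldsymbol\xi_k')}-\sum_{j=2}^{k}h_j.$$
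Each of the individual matrices is at most $4I$, and $\log4<3/2$. This proves (15). Summing the first identity over $k$ and using (6) proves (14).

Finally, $\boldsymbol\alpha_j=\boldsymbol\xi_j+\tilde{\boldsymbol\alpha}_j$, and the matrix $U_{j+1}=\tilde{\boldsymbol\alpha}_{j+1}^{-1/2}\boldsymbol\beta_{j+1}\boldsymbol\xi_j^{-1/2}$ is orthogonal by (5). Together with the lower bound on $h$, this gives (16). $\square$

## 5 Error asymptotics and acceleration by averaging

### 5.1 The rate and the ratio of the errors

For each $m$, let $\Lambda_m$ be a deterministic set containing all sites with $|x|_\infty\le L_m$, where
$$L_m^d/m\to\infty. \tag{17}$$
The choice $\Lambda_m=\mathbb Z^d$ is allowed. In statements with parameter $m$, the transfer function, the Lanczos coefficients and the quadratures all refer to the matrix $A$ on $\Lambda_m$.

**Theorem 2.** *Assume $d\ge2$, Model I or II, and (17). Almost surely, for all large $m$ the first $3m$ block Lanczos steps run without breakdown, and the following hold as $m\to\infty$.*

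*(i) The coefficients converge in Cesàro mean:*
$$\frac1m\sum_{j=1}^m\Big(\big\|\boldsymbol\alpha_j-\tfrac b2I\big\|^2+\big\|\boldsymbol\beta_{j+1}^T\boldsymbol\beta_{j+1}-\tfrac{b^2}{16}I\big\|^2\Big)\to0 .$$

*(ii) For every $s\in\mathbb C\setminus[-b,0]$, all singular values of $\mathcal F(s)-\mathcal F_m(s)$ and of $\tilde{\mathcal F}_{m+1}(s)-\mathcal F_m(s)$ are $|\rho(s)|^{2m+o(m)}$.*

*(iii) Let $\epsilon,s_0>0$. All but $o(m)$ of the steps $k\le m$ have the following property. For every complex $s$ at distance at least $s_0$ from $[-b,0]$, all eigenvalues of*
$$\big(\mathcal F(s)-\mathcal F_k(s)\big)^{-1}\big(\tilde{\mathcal F}_{k+1}(s)-\mathcal F(s)\big)$$
*lie within $\epsilon$ of $\rho(s)$. In particular, for all real $s\ge s_0$,*
$$(\rho-\epsilon)(\mathcal F-\mathcal F_k)\le\tilde{\mathcal F}_{k+1}-\mathcal F\le(\rho+\epsilon)(\mathcal F-\mathcal F_k). \tag{18}$$

*Proof.* Let $b=4$. By (17), for each $\eta>0$ Theorem 1 applies with $N=3m$ once $m$ is large. The Borel–Cantelli lemma gives $\log D_{3m}\ge-o(m^2)$ almost surely. In particular, there is no breakdown. The matrices $\boldsymbol\xi_1,\boldsymbol\xi_1'$ do not depend on $m$, so (14) and (15) give
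$$\sum_{j=2}^{2m}h_j=o(m),\qquad\mathcal L_{m+1}=o(m). \tag{19}$$
The rest of the proof is deterministic. Part (i) follows from (16) and (19).

Introduce
$$\mathcal G_k=E_k^T(T_k+sI)^{-1}E_k,\qquad \mathcal R_k=\boldsymbol\beta_{k+1}E_k^T(T_k+sI)^{-1}E_1,$$
$$\mathcal Y_k=Q_{k+1}^T(A+sI)^{-1}Q_{k+1},\qquad \tilde{\mathcal Y}_k=E_{k+1}^T(\tilde T_{k+1}+sI)^{-1}E_{k+1}.$$
By (4), the Galerkin solution $\mathbf Q_k(T_k+sI)^{-1}E_1$ has residual $-Q_{k+1}\mathcal R_k$, which is orthogonal to $\mathbf Q_k$. The same calculation applies to $\tilde T_{k+1}$ in place of $A$. Hence
$$\mathcal F-\mathcal F_k=\mathcal R_k^T\mathcal Y_k\mathcal R_k,\qquad \tilde{\mathcal F}_{k+1}-\mathcal F_k=\mathcal R_k^T\tilde{\mathcal Y}_k\mathcal R_k. \tag{20}$$
Block elimination gives
$$\mathcal R_k=\pm(\boldsymbol\beta_{k+1}\mathcal G_k)\cdots(\boldsymbol\beta_2\mathcal G_1). \tag{21}$$

Each of $\mathcal G_k,\mathcal Y_k,\tilde{\mathcal Y}_k$ is the integral of $(\lambda+s)^{-1}$ against a positive matrix measure on $[0,4]$ of mass $I$. The convex hull of the values of this integrand does not contain $0$. For fixed $s$, these three matrices and their inverses are therefore bounded uniformly in $k$ and $m$.

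Consider a sequence of steps $k\to\infty$ along which $h_{k+j}\to0$ for every fixed integer $j$. A moment of fixed order of any of the three measures is a polynomial in boundedly many blocks near index $k$. An orthogonal change of basis in each block makes all $U_j=I$. By (16), these blocks then satisfy $\boldsymbol\alpha_j\to2I$, $\boldsymbol\beta_j\to I$ and $\tilde{\boldsymbol\alpha}_{k+1}\to I$.

The three measures thus converge weakly to scalar measures times $I$, and such limits are unaffected by the change of basis. The scalar measures belong to the Jacobi matrix with diagonal $2$ and off-diagonal $1$ on, respectively, a half-line, the whole line, and a half-line with end entry $1$. By (1) and Schur complementation,
$$\mathcal G_k\to\rho I,\qquad \mathcal Y_k\to\frac{I}{2+s-2\rho}=\frac{\rho I}{1-\rho^2},\qquad \tilde{\mathcal Y}_k\to\frac{I}{1+s-\rho}=\frac{\rho I}{1-\rho}. \tag{22}$$

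For $s$ at distance at least $s_0$ from $[-4,0]$, the functions $(1+|s|)/(\lambda+s)$ are uniformly bounded and equicontinuous on $[0,4]$. On the same set, $|\rho|$ stays away from $1$ and $|\rho|\ge1/(3+|s|)$. The relative errors in (22) therefore tend to zero uniformly in these $s$.

Consequently, for any prescribed relative accuracy in (22) there are $j_0$ and $\epsilon'>0$ with the following property: the accuracy is attained whenever $k>j_0+1$ and $h_j\le\epsilon'$ for $|j-k|\le j_0$. By (19), the number of other steps $k\le m$ is at most
$$j_0+1+\frac{2j_0+1}{\epsilon'}\sum_{j=2}^{2m}h_j=o(m).$$

By (20), the matrix in (iii) is similar to $\mathcal Y_k^{-1}\tilde{\mathcal Y}_k-I$, which tends to $\rho I$ under (22). For $s>0$, the matrix $\mathcal F-\mathcal F_k$ is positive definite, so the eigenvalue bound is equivalent to (18). This proves (iii).

For (ii), fix $s$. The factors in (21) are uniformly bounded, and for every $\epsilon>0$ all but $o(m)$ of them have norm at most $|\rho|+\epsilon$. Thus $\|\mathcal R_m\|\le|\rho|^me^{o(m)}$. By (19), (22) and the uniform bounds on $\mathcal G_j^{\pm1}$,
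$$|\det\mathcal R_m|=e^{\mathcal L_{m+1}/2}\prod_{j=1}^m|\det\mathcal G_j|=|\rho|^{pm}e^{o(m)}.$$
Every singular value of $\mathcal R_m$ is therefore $|\rho|^me^{o(m)}$, and (20) gives (ii). $\square$

**Remark 1.** For $s>0$,
$$\rho=\frac{\sqrt{b+s}-\sqrt s}{\sqrt{b+s}+\sqrt s}$$
is the factor in the classical Chebyshev bound for conjugate gradients. Since $\mathcal F-\mathcal F_m$ is the energy Gram matrix of the block CG error, this worst-case rate is attained almost surely for every nonzero combination of the sources.

### 5.2 Averaged rules

Besides the arithmetic mean $\widehat{\mathcal F}_k=\frac12(\mathcal F_k+\tilde{\mathcal F}_{k+1})$ of [20], consider
$$\mathcal F_k^\star=\frac{\rho_k\mathcal F_k+\tilde{\mathcal F}_{k+1}}{1+\rho_k}.$$
Here $\rho_k(s)$ is given by (1) with $b$ replaced by $b_k=\frac{2}{kp}\operatorname{tr}T_k$. This rule needs no additional products with $A$ and no information about the medium.

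**Corollary 1.** *Under the assumptions of Theorem 2, almost surely the following holds for all $\epsilon,s_0>0$. At all but $o(m)$ of the steps $k\le m$, and for all $s\ge s_0$,*
$$\Big(\frac{1-\rho}2-\epsilon\Big)(\mathcal F-\mathcal F_k)\le\mathcal F-\widehat{\mathcal F}_k\le\Big(\frac{1-\rho}2+\epsilon\Big)(\mathcal F-\mathcal F_k),$$
$$-\epsilon(\mathcal F-\mathcal F_k)\le\mathcal F-\mathcal F_k^\star\le\epsilon(\mathcal F-\mathcal F_k).$$

*Proof.* The first line follows from (18). By Theorem 2(i), $b_k\to b$ uniformly for $\theta m\le k\le m$, for each fixed $\theta>0$. On these steps $\rho_k\to\rho$ uniformly in $s>0$. The second line now follows from (18) and
$$(1+\rho_k)(\mathcal F-\mathcal F_k^\star)=\rho_k(\mathcal F-\mathcal F_k)-(\tilde{\mathcal F}_{k+1}-\mathcal F).\qquad\square$$

For small $s$, the arithmetic mean thus multiplies the error by about $\sqrt{s/b}$. This is half the value $-\log\rho$ of the Green function, and it confirms the order of magnitude predicted in [20].

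Because the second estimate is uniform in $s\ge s_0$, it can be integrated against a positive measure. It therefore extends to $B^T\phi(A)B$ for Stieltjes functions $\phi$ whose representing measure is supported in $[s_0,\infty)$.

## 6 Examples

### 6.1 A medium without continuous spectrum

In Model I take $\sigma\equiv1$ and $q_x$ uniform on $[0,q_+]$. For sufficiently large $q_+$, the operator $\mathcal A$ almost surely has pure point spectrum with exponentially localized eigenvectors [1]. Theorem 2 and Corollary 1 apply unchanged. Linear convergence and successful averaging therefore do not require continuous spectrum.

### 6.2 One dimension

The condition $d\ge2$ cannot be dropped. Take $d=1$, $\sigma\equiv1$, $q\equiv0$ and $B=[\delta_0,\delta_1]$. Up to signs, $Q_j=[\delta_{1-j},\delta_j]$. The singular values of the $\boldsymbol\beta_j$ are then the conductances themselves, and Theorem 2(i) fails by the law of large numbers.

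### 6.3 Enclosed sources

The path condition in Model I is necessary. If it fails, Menger's theorem gives a set $X$ of fewer than $p$ sites separating the sources from infinity. Let $Y$ be the finite set of sites that can be reached from the sources without meeting $X$.

The range of $K_N$ lies in the sum of $\mathbb R^Y$ and the $N$-step block Krylov space of $\{\delta_x:x\in X\}$. Its dimension is at most $|Y|+(p-1)N$. Block Lanczos therefore breaks down for every realization of the medium.

## 7 Conclusions

For the two classes of random diffusion operators considered here, in dimension $d\ge2$, the block Lanczos coefficients forget the disorder in Cesàro mean. This determines the convergence rate of block Gauss quadrature. At almost all steps, it also determines the ratio of the Gauss–Radau and Gauss errors, and with it the gain from averaging. On finite boxes the results hold throughout the range $m=o(n)$. They cannot extend to all $m=O(n)$, since the process terminates by step $n/p$.

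The results are asymptotic, for shifts at a fixed distance from $[-b,0]$, and we give no rate for the Cesàro convergence. We have not shown that the coefficients converge along all steps. Purely discrete disorder, and disorder in the absorption alone, are not covered.

## Appendix A: Theorem 1 for random capacities

In Model II write $\tau=1/\sigma\in[\tau_-,\tau_+]$ and $A=\tau^{1/2}L\tau^{1/2}$, where $L$ is the Dirichlet Laplacian on $\Lambda$. We modify sites in place of edges. The spectrum stays in $[0,4]$ for all $\tau_x\in[0,\tau_+]$, and setting $\tau_x=0$ decouples the site $x$. The cell matrix is now $H_\Omega=\tau^{1/2}L_\Omega\tau^{1/2}$, with $L_\Omega$ a principal submatrix of $L$.

**Lemma 1.** For sources $z,z'$ we have $(A^j)_{z,z'}=(\tau_{z'}/\tau_z)^{1/2}((\tau L)^j)_{z,z'}$. Hence $D_N$ is a polynomial in the $\tau_x$ at sites other than the sources. The matrix $A$ has the same eigenvalues as $L^{1/2}\tau L^{1/2}$, which depends on $\tau_x$ through a rank-one term. The degree bound and the rest of the proof carry over, with $\tau_+$ in place of $a_+$.

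**Lemma 2(i).** The Krylov determinant of $\tau L_\Omega$ and the corner $y$ is a polynomial in $\tau$. It suffices to find one positive $\tau$ for which the spectrum is simple and no eigenvector vanishes at $y$. Start with $X=\{y\}$ and add one neighboring site $x$ at a time.

At $\tau_x=0$, the matrix $\tau L_{X\cup\{x\}}$ has the previous positive eigenvalues, with the previous eigenvectors extended by zero. It also has the simple eigenvalue $0$. The corresponding eigenvector satisfies $v(x)=1$ and $Lv=0$ on $X$. It is positive at $y$, because $L_X^{-1}$ has positive entries for connected $X$. Both required properties persist for small $\tau_x>0$.

**Lemma 2(ii).** Take $\Theta\subset(\lambda_0/\tau_+,\lambda_0/\tau_-)\cap(0,4d)$, and use the Dirichlet eigenvalues $\sum_j4\sin^2(\pi k_j/(2r_1+2))$, $1\le k_j\le r_1$. Detaching a subcube still has rank at most $4dr_1^{d-1}$, so (7) holds with the site variables in place of the conductances.

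Differentiate $\Psi=\operatorname{tr}\Phi(L_\Omega^{1/2}\tau L_\Omega^{1/2})$. The derivatives of the matrix with respect to the $\tau_x$ are positive semidefinite and sum to $L_\Omega\le4dI$. The remainder of the proof is the same.

**Step 1.** Let the axis in Model II be the first one, and number the sources so that their second coordinates do not increase. Put $\ell=(r+3)\mu$. From $z_i$, move in the first coordinate direction up to $R+2i(\ell+1)$, and then take two steps in the second direction. Attach $[0,\ell]^d$ with its origin at the endpoint. The $p$ resulting sets are at pairwise distance at least $2$.

The walls are the sites of a box with a local coordinate divisible by $r+3$. The cells are formed by the sites of the box at distance at least $2$ from the walls. The bound $J_i\le\zeta N$ follows as before.

Let $S$ be the set of sites outside the frames and adjacent to them. It has at most $\eta N$ elements, and it contains no source and every outside neighbor of every cell. For each cell choose a site $c\in S$ adjacent to its corner $y$. This site has exactly one neighbor $x$ in a frame and no neighbor in another cell. Define $A_t$ by setting $\tau_c=t$ at these sites and $\tau=0$ on the rest of $S$, and write $\tau_t$ for the resulting diagonal matrix. Then $A_0$ decouples as before.

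**Steps 2, 3 and 5** are unchanged, with $c_1=\tau_-$.

**Step 4.** Use
$$u(t)=\tau_t^{1/2}\sum_i\pi_i(A_t)\delta_{z_i}=\sum_i\tau_{z_i}^{1/2}\,\pi_i(\tau_tL)\,\delta_{z_i}.$$
This is a polynomial in $t$ of degree less than $N$, bounded by $p\tau_+^{1/2}$ on $[0,\tau_+]$.

Replace $\psi$ by $\hat\psi=L\tau_0^{1/2}\psi$. This vector has bounded norm, vanishes on the frames, and satisfies $\hat\psi^T\tau_0L=\lambda\hat\psi^T$. Hence (11) holds for $\hat\psi$. Since $\frac{d}{dt}\tau_tL=\sum_c\delta_c\delta_c^TL$ and $\hat\psi(c)=-\tau_y^{1/2}\psi(y)$, formula (12) becomes
$$\hat\psi^Tu'(0)=\sqrt{\tau_x\tau_y}\;\psi(y)\,\big(\pi_i[\lambda,H_i]\big)_{x,z_i}.$$
Finally, $\|\pi_i(H_i)\delta_{z_i}\|\le\tau_-^{-1/2}\|u(0)\|$. The adjugate identity now gives (10) as before, which completes the proof of Theorem 1 for Model II. $\square$
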